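# The Clipping Level and the Consistency of Stochastic Approximate Gradients in Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAGD-IV algorithm of Fonseca, Peixoto and Saporito estimates a structural function $h^\star$ by functional stochastic gradient descent, clipping each iterate to $[-A,A]$. Its guarantee concerns the projected risk and holds for every $A\ge\|h^\star\|_\infty$. We determine which of these levels also recover $h^\star$ in $L^2$. If $A>\|h^\star\|_\infty$, the early-stopped algorithm is consistent under every complete design, with no smoothness or source condition. If $A=\|h^\star\|_\infty$, it can be inconsistent. For the quadratic loss and a constant initial guess, its worst limiting squared error over complete designs is exactly
$$\min\big\{\operatorname{Var}h^\star(X),\ A^2-\mathbb E[h^\star(X)^2]\big\}.$$
The failure occurs even with exact preliminary estimators, and it can occur when unclipped gradient descent converges exponentially fast. It cannot occur for almost everywhere continuous $h^\star$ under Sobolev-type designs. The consistency and inconsistency results also cover binary outcomes.

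## 1 Introduction

An instrumental variable identifies the effect of a confounded regressor through an integral equation. In the nonparametric model (NPIV) this equation is ill-posed, so a function can nearly solve it and still be far from the causal relationship of interest. A guarantee on the fit of the equation is therefore weaker than a guarantee on the estimate.

Fonseca, Peixoto and Saporito [12] proved a guarantee of the first kind for SAGD-IV, a projected stochastic gradient method in function space. Their implementation projects onto an $L^\infty$ ball, which amounts to clipping at a level $A$. The theory requires only that $A\ge\|h^\star\|_\infty$, and the risk bound improves as $A$ decreases. They also report that their estimates were insensitive to $A$ once it was large enough. A user who knows the range of $h^\star$ would thus be led to the smallest valid level.

We ask whether all valid clipping levels lead to the true structural function. Every level above $\|h^\star\|_\infty$ does. At the smallest valid level, the estimator can remain almost as inaccurate as the best constant, however much data it receives.

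After a review of related work, Section 2 fixes the model and Section 3 introduces the gradient flow of the risk. Section 4 states the main results, and Section 5 applies them to binary outcomes. All proofs are in Appendix A.

### 1.1 Previous work

Consistency in NPIV has been obtained from compact parameter sets [17], Tikhonov regularization [10] and penalized sieves [8]. Rates under source or link conditions are available for Landweber iteration [14] and for kernel estimators [16, 2]. These analyses rely on compactness, a penalty or a linear spectral filter. SAGD-IV has none of the three, and its $L^2$ consistency was left open in [12, Remark 4.5].

In deterministic optimization, Eicke [11] proved weak convergence of projected Landweber iteration. Bruck [6] showed that gradient flows of even convex functions converge in norm, and Okochi [18] weakened the symmetry required. Our positive results use their reflection argument. At the level of the flow, Theorem 4.3 is an instance of it. The additions are the transfer to a stochastic algorithm with estimated gradients and the localization in Theorem 4.7.

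Norm convergence can fail for general convex problems, as shown by Baillon [1] for gradient flows and by Hundal [13] for alternating projections. Bauschke and Tung [3] recently simplified Hundal's example and proved that averaging does not repair it. We borrow from these works the idea of rotating the error slowly through infinitely many directions. Their convex sets or functions are built for that purpose, and Borwein, Sims and Tam [4] study when constraints used in practice avoid the phenomenon. In our setting the constraint is a given box and the solution is a given function. Only the operator may be chosen, and it must be an injective conditional expectation operator.

### 1.2 Contribution

We show that the squared $L^2$ error of SAGD-IV converges to a deterministic number $\Lambda$, which depends neither on the preliminary estimators nor on the step sizes. We prove that $\Lambda=0$ whenever the clipping level has any slack, which answers the consistency question of [12] for the search set used there.

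Our main result computes the worst value of $\Lambda$ at the tight level, for every bounded $h^\star$ and every density of $X$. It yields a necessary and sufficient condition for consistency under all complete designs. We also show that, over a whole interval of clipping levels, source conditions do not imply any uniform rate.

## 2 Problem setup and notation

Let $X$ be a random vector in $\mathbb R^{d_X}$ with a density, and denote its law by $\mu$. The outcome and the instrument $Z$ satisfy
$$Y=h^\star(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0,$$
where $h^\star$ is bounded. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of both $L^2(X)$ and $L^2(Z)$. Set
$$\mathcal Ph(z)=\mathbb E[h(X)\mid Z=z],\qquad r(z)=\mathbb E[Y\mid Z=z],\qquad \Phi(x,z)=\frac{p_{X,Z}(x,z)}{p_X(x)p_Z(z)}.$$
Then $\mathcal Ph(z)=\langle\Phi(\cdot,z),h\rangle$. The outcome enters our arguments only through
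$$r=F(\mathcal Ph^\star),\tag{1}$$
where the known link $F$ is the identity here and is logistic in Section 5.

A *design* is a joint law of $(X,Z)$ with first marginal $\mu$.

**Assumption 2.1 (Complete design).** The pair $(X,Z)$ has a density, $\Phi\in L^2(\mathbb P_X\otimes\mathbb P_Z)$, and $\mathcal P:L^2(X)\to L^2(Z)$ is injective.

The first two conditions are those of [12], and the third is the usual identification condition. Every design is compatible with every $h^\star$: take $Y=\mathcal Ph^\star(Z)+\eta$, with $\eta$ centered and independent of $(X,Z)$.

Throughout, $A>0$, $A\ge\|h^\star\|_\infty$, and
$$\mathcal H=\{h\in L^2(X):\|h\|_\infty\le A\},\qquad \mathcal C=\mathcal H-h^\star .$$
The projection onto $\mathcal H$ is the pointwise truncation $\operatorname{clip}_A$. We call the level *tight* if $A=\|h^\star\|_\infty$. An initial guess $h_0\in\mathcal H$ is fixed.

## 3 The risk and its gradient flow

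The projected risk is $\mathcal R(h)=\mathbb E[\ell(r(Z),\mathcal Ph(Z))]$.

**Assumption 3.1 (Loss).**

1. The function $\ell$ is convex and $C^2$ in its second argument, and $|\partial_2\ell(y,t)-\partial_2\ell(y',t')|\le L(|y-y'|+|t-t'|)$.
2. There is $\lambda>0$ such that $\partial_2\ell(F(t),t)=0$ and $\partial_2^2\ell(F(t),t')\ge\lambda$ for all $t,t'\in[-A,A]$.

The first item is assumed in [12]. The second says that the loss matches the link and is curved on the relevant range. With the identity link, the quadratic loss $\frac12(y-t)^2$ satisfies both with $L=\lambda=1$. Assumptions 2.1 and 3.1 are in force from now on.

Write $f(u)=\mathcal R(h^\star+u)-\mathcal R(h^\star)$. By [12, Proposition 3.3], this convex function has gradient $\nabla f(u)=\mathcal P^*\partial_2\ell(r,\mathcal P[h^\star+u])$. Since $|\mathcal Ph|\le A$ for $h\in\mathcal H$, all $u,v\in\mathcal C$ satisfy
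$$\tfrac\lambda2\|\mathcal Pu\|^2\le f(u)\le\tfrac L2\|\mathcal Pu\|^2,\qquad \langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\lambda\|\mathcal P[u-v]\|^2.\tag{2}$$

We use the following standard result [5, Theorems 3.1 and 3.2]. Let $\varphi$ be proper, convex and lower semicontinuous on a Hilbert space. From each point in the domain of $\partial\varphi$, the inclusion $\dot u\in-\partial\varphi(u)$ has a unique Lipschitz solution. Along it $\varphi$ is nonincreasing, and $-\dot u$ is almost everywhere the element of least norm in $\partial\varphi(u)$.

Take $\varphi=f$ on $\mathcal C$ and $\varphi=+\infty$ elsewhere, with $u(0)=h_0-h^\star$. Then, for almost every $t$,
$$\langle\dot u+\nabla f(u),u-v\rangle\le0\quad\text{for all }v\in\mathcal C,\qquad \|\dot u\|\le\|\nabla f(u)\|.\tag{3}$$
We call $h(t)=h^\star+u(t)$ the *clipped flow*.

**Proposition 3.2.**

1. For $0\le s\le t$ and $v\in\mathcal C$,
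$$\|u(t)-v\|^2\le\|u(s)-v\|^2-2(t-s)\big(f(u(t))-f(v)\big).\tag{4}$$
2. We have $\int_0^\infty f(u(t))\,dt\le2A^2$. As $t\to\infty$, $tf(u(t))\to0$ and $u(t)\to0$ weakly.
3. The squared error $\|u(t)\|^2$ decreases to a limit
$$\Lambda\le\min\{\|h_0-h^\star\|^2,\ A^2-\|h^\star\|^2\}.$$
For the quadratic loss, also $\Lambda\le\operatorname{Var}[h_0(X)-h^\star(X)]$.

## 4 Algorithm: limit and consistency

Given estimators $\hat\Phi,\hat r,\hat{\mathcal P}$ and independent draws $z_1,\dots,z_M$ of $Z$, SAGD-IV starts from $\hat h_0=h_0$ and computes
$$\hat h_m=\operatorname{clip}_A\!\Big[\hat h_{m-1}-\alpha\,\hat\Phi(\cdot,z_m)\,\partial_2\ell\big(\hat r(z_m),\hat{\mathcal P}\hat h_{m-1}(z_m)\big)\Big],\qquad \hat h=\frac1M\sum_{m=1}^M\hat h_m.\tag{5}$$
As in the experiments of [12], the step size is constant within a run. Put $T=M\alpha$ and
$$\zeta=\|\hat\Phi-\Phi\|_{L^2(\mathbb P_X\otimes\mathbb P_Z)}^2+\|\hat r-r\|^2+\|\hat{\mathcal P}-\mathcal P\|_{\rm op}^2 .$$

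**Assumption 4.1 (Estimators and stopping).** The estimators are computed from $N$ observations independent of $z_1,\dots,z_M$. The kernel $\hat\Phi$ is bounded, $\hat r\in L^2(Z)$, and $\hat{\mathcal P}$ is a bounded linear operator. The numbers $\alpha$ and $M$ depend on $N$ in such a way that $T\to\infty$, while $T\zeta\to0$ and $\alpha\|\hat\Phi\|_\infty^2\to0$ in probability.

The choices $\alpha=M^{-1/2}$ and $M=2N$ of [12] qualify if $\|\hat\Phi\|_\infty=O_{\mathbb P}(1)$ and the three estimation errors are $o_{\mathbb P}(N^{-1/4})$. Slower estimators only require a smaller $M$. If $\Phi$ is bounded, the exact objects $\Phi,r,\mathcal P$ may be used as the estimators.

### 4.1 The limiting error

**Theorem 4.2.** There are $c_0,C>0$, depending only on $A,L,\lambda$, with the following property. If $T\ge1$, $T\zeta\le1$ and $\alpha\|\hat\Phi\|_\infty^2\le c_0$, then
$$\max_{m\le M}\ \mathbb E_{z_{1:M}}\|\hat h_m-h(m\alpha)\|^2\le C\big(\sqrt{T\zeta}+\alpha\|\hat\Phi\|_\infty^2\big).\tag{6}$$
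Under Assumption 4.1, $\|\hat h-h(T)\|\to0$ in probability. Hence $\|\hat h-h^\star\|^2\to\Lambda$ in probability and in mean.

The sampling term in (6) does not grow with $T$, because the exact stochastic gradients vanish at $h^\star$. This allows the algorithm to be compared with the flow over the whole run.

### 4.2 Clipping with slack

**Theorem 4.3.** If $A>\|h^\star\|_\infty$, then $\Lambda=0$. Thus, under Assumption 4.1, $\mathbb E\|\hat h-h^\star\|^2\to0$ for every complete design and every initial guess.

### 4.3 Tight clipping

Define
$$B=\min\big\{\operatorname{Var}h^\star(X),\ \|h^\star\|_\infty^2-\mathbb E[h^\star(X)^2]\big\}.\tag{7}$$
This number is positive unless $|h^\star|$ is almost surely constant.

**Theorem 4.4.** Let $A=\|h^\star\|_\infty$, let $h_0$ be constant, and let $0<B'<B$. There is a complete design, with $Z$ uniform on $[0,1]$ and $\frac12\le\Phi\le\frac32$, for which $\Lambda\ge B'$.

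If $h^\star$ is not almost surely constant on $\{|h^\star|<A\}$, the design can be chosen so that $h^\star$ is a finite linear combination of eigenfunctions of $\mathcal P^*\mathcal P$.

**Corollary 4.5.** Let $h_0$ be constant. Under Assumption 4.1, SAGD-IV is $L^2$ consistent for every complete design if and only if
$$A>\|h^\star\|_\infty\qquad\text{or}\qquad|h^\star(X)|=A\ \text{ almost surely.}$$
If the loss is quadratic, or if $h_0=\mathbb E[h^\star(X)]$, then
$$\sup_{\text{complete designs}}\Lambda=\begin{cases}0,&A>\|h^\star\|_\infty,\\ B,&A=\|h^\star\|_\infty.\end{cases}$$

For example, take the step function $h^\star(x)=\mathbf 1\{x>0\}$ from the experiments of [12], with $X$ symmetric. At $A=1$ the limiting squared error can be arbitrarily close to $1/4$, which is the error of the constant $1/2$. Under the same design, every $A>1$ gives a consistent estimator.

In the second part of Theorem 4.4, $h^\star$ satisfies every source condition, and the unclipped flow for the quadratic loss converges exponentially fast. The inconsistency is therefore caused by enforcing a correct constraint.

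The mechanism is as follows. On a very small set where $h^\star\approx-A$, the error $u$ can rise at almost no $L^2$ cost, but it cannot become appreciably negative. A linear equation for $u$ that puts a spike on this set thus acts as an inequality, with the value of $u$ on the set as a slack variable. If successive equations correspond to increasingly rare values of $Z$, the flow enforces them one at a time. We choose the resulting half-spaces to turn slowly, so that the error rotates and barely shrinks.

A small slack restores consistency but does not restore rates.

**Proposition 4.6.** Let the loss be quadratic and $h_0$ constant. Suppose $h^\star$ is not almost surely constant on $\{|h^\star|<\|h^\star\|_\infty\}$, and let $0<B'<B$. There are $a,\nu>0$ such that, for every $T<\infty$, some complete design with $\frac12\le\Phi\le\frac32$ has both of the following properties.

1. The function $h^\star$ lies in the span of the eigenfunctions of $\mathcal P^*\mathcal P$ with eigenvalue at least $\nu$.
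2. For every $A\in[\|h^\star\|_\infty,\|h^\star\|_\infty+a]$, we have $\|h(T)-h^\star\|^2\ge B'$.

On all these designs, the unclipped flow has error at most $e^{-\nu t}\|h_0-h^\star\|$ at time $t$.

### 4.4 Designs for which tight clipping is safe

**Theorem 4.7.** Let $U\subseteq\mathbb R^{d_X}$ be open with $\mu(U)=1$. Suppose that for each $\chi\in C_c^\infty(U)$ there is $K_\chi<\infty$ such that
$$\|\mathcal P[\chi v]\|\le K_\chi\|\mathcal Pv\|\qquad\text{for all bounded }v.\tag{8}$$
If $h^\star$ is continuous at $\mu$-almost every point, then $\Lambda=0$ for every $A\ge\|h^\star\|_\infty$.

Condition (8) holds if $U$ is bounded and $\|\mathcal Pv\|$ is equivalent to the norm of $H^{-s}(U)$, since smooth cutoffs act boundedly on that space. Such an equivalence is the usual link condition for mildly ill-posed problems [9].

## 5 Binary response

The binary model of [7, 12] is $Y=\mathbf 1\{h^\star(X)+\varepsilon>0\}$, where $\eta=h^\star(X)+\varepsilon-\mathcal Ph^\star(Z)$ is independent of $Z$. If $\eta$ has distribution function $F(t)=(1+e^{-t/\beta})^{-1}$, then (1) holds. The cross-entropy loss $\ell(y,t)=-y\log F(t)-(1-y)\log(1-F(t))$ satisfies
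$$\partial_2\ell(y,t)=\frac{F(t)-y}{\beta}.$$
Assumption 3.1 therefore holds with $L=\max\{1/\beta,1/(4\beta^2)\}$ and $\lambda=F'(A)/\beta$. Any design is realized by drawing $\eta$ independently of $(X,Z)$. Hence Theorems 4.2, 4.3, 4.4 and 4.7 and Corollary 4.5 apply to binary outcomes as stated.

## 6 Conclusion

With early stopping and a complete design, SAGD-IV recovers every structural function whose supremum norm is strictly below the clipping level. At equality, its worst limiting error for the quadratic loss jumps from zero to the quantity (7). A known bound on $h^\star$ should therefore be enlarged before it is used for clipping.

The designs in Theorem 4.4 have step-like kernels and very rapidly decaying singular values, while Theorem 4.7 covers finitely smoothing operators. We have not decided whether tight clipping can fail under a Gaussian first stage.

## Appendix A: Proofs

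The set $\mathcal C$ is convex and contains $0$. It is closed under multiplication by indicators and under sums of functions with disjoint supports. Any two of its elements differ by at most $2A$ pointwise. The letter $C$ denotes constants depending only on $A,L,\lambda$.

### A.1 The flow and the algorithm

**Proof of Proposition 3.2.** By (3) and convexity,
$$\tfrac12\tfrac{d}{dt}\|u(t)-v\|^2\le f(v)-f(u(t)).$$
Integrating and using that $f(u(\cdot))$ is nonincreasing gives (4). The choice $v=0$ shows that $\|u(t)\|$ is nonincreasing and that $\int_0^\infty f(u(t))\,dt\le2A^2$. A nonincreasing integrable function is $o(1/t)$. By (2), $\mathcal Pu(t)\to0$. Since $u(t)$ is bounded and $\mathcal P$ is injective, $u(t)\to0$ weakly.

The first bound on $\Lambda$ follows from monotonicity. The second follows from weak convergence and
$$\|u(t)\|^2=\|h(t)\|^2-\|h^\star\|^2-2\langle h^\star,u(t)\rangle.$$

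For the quadratic loss, put $\bar u=\langle1,u\rangle=\mathbb E[\mathcal Pu(Z)]$. Then $|\bar u|\le\|\mathcal Pu\|$, and (3) gives $|\dot{\bar u}|\le\|\mathcal P^*\mathcal Pu\|\le\|\mathcal Pu\|$. Hence
$$\tfrac12\tfrac d{dt}\big(\|u\|^2-\bar u^2\big)\le-\|\mathcal Pu\|^2+|\bar u|\,|\dot{\bar u}|\le0.$$
As $\bar u(t)\to0$, the last claim follows. ∎

**Proof of Theorem 4.2.** Condition on the preliminary estimators and note that $\zeta\le1$. Let $\mathbb E_m$ denote expectation over $z_m$. Write $K=\|\hat\Phi\|_\infty$, $\hat u_m=\hat h_m-h^\star$, $a_m=\|\mathcal P\hat u_{m-1}\|$, and
$$\Psi_m=\partial_2\ell(r,\mathcal P\hat h_{m-1}),\qquad\hat\Psi_m=\partial_2\ell(\hat r,\hat{\mathcal P}\hat h_{m-1}),\qquad g_m=\hat\Phi(\cdot,z_m)\hat\Psi_m(z_m).$$
Assumption 3.1 gives $\|\Psi_m\|\le La_m$ and $\|\hat\Psi_m-\Psi_m\|\le L(1+A)\sqrt\zeta$. Thus $\mathbb E_m\|g_m\|^2\le CK^2(a_m^2+\zeta)$.

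Let $\hat Q:L^2(Z)\to L^2(X)$ be the operator with kernel $\hat\Phi$. Then $\mathbb E_mg_m=\hat Q\hat\Psi_m$ and $\|\hat Q-\mathcal P^*\|_{\rm op}\le\sqrt\zeta$. For $v\in\mathcal C$,
$$\langle\mathbb E_mg_m-\nabla f(\hat u_{m-1}),\hat u_{m-1}-v\rangle=\langle(\hat Q-\mathcal P^*)\hat\Psi_m,\hat u_{m-1}-v\rangle+\langle\hat\Psi_m-\Psi_m,\mathcal P[\hat u_{m-1}-v]\rangle,$$
which is at most $C\sqrt\zeta\,(a_m+\|\mathcal Pv\|+\sqrt\zeta)$ in absolute value. Since clipping is nonexpansive and $f$ is convex, every nonrandom $v\in\mathcal C$ satisfies
$$\begin{aligned}\mathbb E_m\|\hat u_m-v\|^2\le{}&\|\hat u_{m-1}-v\|^2-2\alpha\big(f(\hat u_{m-1})-f(v)\big)\\&+C\alpha\sqrt\zeta\,\big(a_m+\|\mathcal Pv\|+\sqrt\zeta\big)+C\alpha^2K^2(a_m^2+\zeta).\end{aligned}\tag{9}$$

First take $v=0$. For $c_0$ small enough, (2) and Young's inequality give
$$\mathbb E_m\|\hat u_m\|^2\le\|\hat u_{m-1}\|^2-\tfrac12\lambda\alpha a_m^2+C\alpha\zeta .$$
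Summing and using $T\zeta\le1$, we obtain $\alpha\sum_{m\le M}\mathbb Ea_m^2\le C$. By Proposition 3.2, (2) and the monotonicity of $f(u(\cdot))$, also $\alpha\sum_{m\le M}\|\mathcal Pu(m\alpha)\|^2\le C$.

Next take $v=u(m\alpha)$ in (9). Inequality (4), with comparison point $\hat u_{m-1}$, reads
$$\|\hat u_{m-1}-u(m\alpha)\|^2-2\alpha\big(f(\hat u_{m-1})-f(u(m\alpha))\big)\le\|\hat u_{m-1}-u((m-1)\alpha)\|^2.$$
So at each step $\mathbb E\|\hat u_m-u(m\alpha)\|^2$ grows by at most the expectation of the second line of (9). Summing, and applying Cauchy–Schwarz with the two bounds just obtained, gives (6).

It remains to treat the average. Taking $v=u(s)$ in (4) yields $\|u(T)-u(s)\|^2\le2Tf(u(s))$ for $s\le T$. For $\kappa\in(0,1)$, therefore,
$$\frac1M\sum_{m=1}^M\|u(m\alpha)-u(T)\|\le2A\kappa+\sqrt{2Tf(u(\kappa T))}.$$
The last term vanishes as $T\to\infty$, and $\kappa$ is arbitrary. Together with (6), this shows that $\|\hat h-h(T)\|\to0$ in probability. Convergence in mean follows from boundedness. ∎

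### A.2 Consistency

The next lemma is the reflection argument of [6, 18] with a weight inserted.

**Lemma A.1.** Suppose that, for some $K>0$, a measurable function $\chi$ satisfies $0\le\chi\le K(A-|h^\star|)$ and $\|\mathcal P[\chi v]\|\le K\|\mathcal Pv\|$ for all bounded $v$. Then $\int\chi\,u(t)^2\,d\mu\to0$.

*Proof.* Let $\theta=K^{-1}\min\{1/(2A),\sqrt{\lambda/L}\}$ and $v=-\theta\chi u(t)$. Then $|v|\le A-|h^\star|$, so $v\in\mathcal C$. By (2), $f(v)\le f(u(t))$. Hence (4) gives $\|u(t)-v\|\le\|u(s)-v\|$ for $s\le t$, that is,
$$2\theta\int\chi\,u(t)^2d\mu\le\|u(s)\|^2-\|u(t)\|^2+2\theta\langle\chi u(s),u(t)\rangle.$$
By weak convergence, the right side tends to $\|u(s)\|^2-\Lambda$ as $t\to\infty$. Now let $s\to\infty$. ∎

**Proof of Theorem 4.3.** Apply Lemma A.1 with $\chi=1$, and then Theorem 4.2. ∎

**Proof of Theorem 4.7.** Almost every point of $\{|h^\star|<A\}$ is the center of a ball in $U$ on which $A-|h^\star|$ is bounded away from zero. Apply Lemma A.1 to a smooth cutoff supported in this ball and equal to one near its center. Then $u(t)\to0$ in $L^2(\mu)$ on a neighborhood of the point. Countably many such neighborhoods cover $\{|h^\star|<A\}$ up to a null set. Since $|u(t)|\le2A$, convergence holds on that whole set.

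On $\{|h^\star|=A\}$ we have $|u(t)|=-\operatorname{sign}(h^\star)u(t)$. Weak convergence then gives
$$\int_{\{|h^\star|=A\}}u(t)^2\,d\mu\le-2A\int_{\{|h^\star|=A\}}\operatorname{sign}(h^\star)\,u(t)\,d\mu\to0.\qquad∎$$

### A.3 A path that keeps its length

We use Lyapunov's convexity theorem in the following form [15]. Let $\mu$ be atomless, let $S$ be measurable, and let finitely many integrable functions $g$ be given. For every measurable $\rho:S\to[0,1]$ there is $S'\subseteq S$ such that $\int_{S'}g\,d\mu=\int_S\rho g\,d\mu$ for each $g$. This has two consequences.

- **(L1)** The set $S$ splits into $n$ parts over which each $g$ has equal integrals.
- **(L2)** If $|h|\le A$, there is a function $v$ with $|v|=A$ such that $\int_S(v-h)g\,d\mu=0$ for each $g$.

The first lemma rotates a vector inside $\mathcal C$ while nearly preserving its norm.

**Lemma A.2.** Let $\mu(S)>0$, let $m$ be the mean of $h^\star$ on $S$, and put $y_0=(m-h^\star)\mathbf 1_S$. Suppose that
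$$R^2:=\min\Big\{\|y_0\|^2,\ \int_S\big(A^2-(h^\star)^2\big)d\mu\Big\}>0.$$
Let $n\ge2$, $c=1-1/n$, and $g_1,g_2,\ldots\in L^2(X)$. There are mean-zero $y_1,y_2,\ldots\in\mathcal C$, supported in $S$, such that the following hold with $d_j=y_{j-1}-y_j$.

1. $c^2R\le\|y_j\|\le A$ and $0<\|d_j\|\le A$.
2. For each $i$, $\langle d_i,y_j\rangle\le0$ for $j\ge i$, with equality for $j=i$ and for all large $j$.
3. Each of $h^\star,g_1,g_2,\ldots$ is orthogonal to $y_j$ for all large $j$.

*Proof.* **Step 1: orthogonal pieces.** By (L1), split $S$ into $S_1,\dots,S_n$ with equal integrals of $1$, $h^\star$ and $(h^\star)^2$. Set $S_{k+n}=S_k$. Each $y_0\mathbf 1_{S_k}$ has mean zero, and
$$\|y_0\mathbf 1_{S_k}\|^2=-\langle h^\star,y_0\mathbf 1_{S_k}\rangle=\|y_0\|^2/n.$$
Let $\kappa_k=cR^2/\|y_0\|^2\in(0,1)$ for $k\le n$, and $\kappa_k=0$ for $k>n$.

We define $q_1,q_2,\ldots$ recursively. Since $|h^\star+\kappa_ky_0|\le A$, (L2) gives $v_k$ with $|v_k|=A$ such that
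$$\xi_k=(v_k-h^\star-\kappa_ky_0)\mathbf 1_{S_k}$$
is orthogonal to $1,h^\star,g_1,\dots,g_k,q_1,\dots,q_{k-1}$. It is then also orthogonal to $y_0$.

The segment $\kappa_ky_0\mathbf 1_{S_k}+t\xi_k$, $t\in[0,1]$, lies in $\mathcal C$ because its endpoints do. At $t=0$ the squared norm is $\kappa_k^2\|y_0\|^2/n\le R^2/n$. At $t=1$ it is
$$\int_{S_k}\big(A^2-(h^\star)^2\big)d\mu+2\kappa_k\|y_0\|^2/n\ge R^2/n.$$
Let $q_k$ be a point of the segment with $\|q_k\|^2=R^2/n$.

The $q_k$ have mean zero and are pairwise orthogonal: the first $n$ have disjoint supports, and each later $q_k$ is a multiple of $\xi_k$. Moreover, $\langle y_0,q_k\rangle$ equals $cR^2/n$ for $k\le n$ and zero for $k>n$.

For $k\ge0$, put $p_k=q_{k+1}+\dots+q_{k+n}$. The summands have disjoint supports, so $p_k\in\mathcal C$. Also
$$\langle p_k,p_l\rangle=R^2\big(1-|k-l|/n\big)_+ .\tag{10}$$
Consecutive $p_k$ thus form the angle $\vartheta=\arccos c\le\pi/3$.

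**Step 2: the sequence.** Set $y_1=cp_0$. Then $d_1$ is orthogonal to every $q_k$, and $d_1\ne0$ because $\|y_1\|<\|y_0\|$.

Continue in blocks $k=1,2,\ldots$. In block $k$, divide the angle from $p_{k-1}$ to $p_k$ into $n2^k$ equal parts. Obtain each new $y_j$ by projecting $y_{j-1}$ orthogonally onto the next ray. The norms decrease, and for $j\ge1$,
$$cR\ge\|y_j\|\ge cR\prod_{k\ge1}\cos^{n2^k}\!\Big(\frac{\vartheta}{n2^k}\Big)\ge cR\Big(1-\frac{\vartheta^2}{2n}\Big)\ge c^2R.$$
Since $0<\|d_j\|\le\|y_{j-1}\|\le\|y_0\|\le A$, item 1 holds.

The segment $[p_{k-1},p_k]$ lies at distance $R\cos(\vartheta/2)\ge cR$ from the origin. Hence the points of block $k$ belong to the triangle with vertices $0,p_{k-1},p_k$, and so to $\mathcal C$. They are combinations of $q_k,\dots,q_{k+n}$, which gives item 3.

**Step 3: the signs.** Item 2 is clear for $i=1$. Let $y_i$ lie in block $k$, at angle $\theta\in(0,\vartheta]$ from $p_{k-1}$. Use plane coordinates in which $p_{k-1}=R(1,0)$ and $p_k=R(\cos\vartheta,\sin\vartheta)$. Then $d_i$ is a positive multiple of $(\sin\theta,-\cos\theta)$, or equivalently of
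$$\cos(\vartheta-\theta)\,p_{k-1}-\cos\theta\,p_k.$$
The first expression shows that $\langle d_i,y_j\rangle\le0$ for $j\ge i$ in the same block, with equality at $j=i$. For $l\ge k$, the inner product of the second expression with $p_l$ is at most $\langle p_{k-1},p_l\rangle-c\langle p_k,p_l\rangle$. By (10) this is nonpositive, because
$$\Big(1-\frac{s+1}n\Big)_+\le\Big(1-\frac1n\Big)\Big(1-\frac sn\Big)_+\qquad(s\ge0).$$
Points of later blocks are nonnegative combinations of such $p_l$. Finally, $d_i\perp p_l$ for $l\ge k+n$. ∎

The second lemma turns the inequalities in item 2 into equations. It does so with slack variables, a classical device (compare [4, Remark 3.17]), which we place on small sets where $h^\star$ nearly touches the constraint.

**Lemma A.3.** Let $A=\|h^\star\|_\infty$ and $0<\delta<B$. There are $w_0,w_1,\ldots\in\mathcal C$, linearly independent bounded functions $\phi_0=1,\phi_1,\phi_2,\ldots$, and numbers $\Delta_j\ge0$ with $\sum_j\Delta_j\le\delta$, such that the following hold.

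- **(a)** $\langle\phi_i,w_j\rangle=0$ whenever $i\le j$.
- **(b)** Infinitely many indices $j\ge1$ are *moving*, meaning that $w_j\ne w_{j-1}$. For each of them, $\langle\phi_j,w_{j-1}\rangle>0$ and
$$\langle w_{j-1}-w_j-\phi_j,\,v-w\rangle\le\Delta_j\qquad\text{for all }v\in\mathcal C,\ w\in[w_{j-1},w_j].$$
- **(c)** $\|w_0-(\mathbb E[h^\star(X)]-h^\star)\|\le\delta$, and $\|w_j\|^2\ge B-\delta$ for all $j$.
- **(d)** The linear span of the $\phi_j$ is dense in $L^2(X)$. It contains $h^\star$ if $h^\star$ is not almost surely constant on $\{|h^\star|<A\}$.

*Proof.* The statement is invariant under changing the signs of $h^\star$, of all $w_j$, and of all $\phi_j$ with $j\ge1$. We may therefore assume $\operatorname{ess\,inf}h^\star=-A$. Let $\mathcal L=\operatorname{span}\{1,h^\star\}$ in the case singled out in (d), and $\mathcal L=\operatorname{span}\{1\}$ otherwise. Fix a small $\delta'>0$.

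**Step 1: reserved sets.** Since $B>0$, the set $\{|h^\star|<A\}$ has positive measure. Choose $\gamma\in(0,A)$ and $G\subseteq\{|h^\star|\le A-\gamma\}$, with $0<\mu(G)\le\delta'$, such that no nonzero element of $\mathcal L$ vanishes almost everywhere on $G$.

Next choose disjoint sets $E_1',E_2',\ldots$ of positive measure, with union $E$ of measure at most $\delta'$, such that
$$h^\star\le-A+2^{-i}\min\{\gamma,\delta'\}\quad\text{on }E_i'.$$
To obtain them, pick subsets of these level sets whose positive measures decrease by a factor of at least three, and remove from each all the later ones. The sets $E$ and $G$ are disjoint.

Apply Lemma A.2 to the complement $S$ of $E\cup G$, taking for $(g_k)$ a dense sequence in $L^2(X)$ consisting of bounded functions. As $\delta'\to0$, we have $R^2\to B$ and $y_0\to\mathbb E[h^\star(X)]-h^\star$. So for small $\delta'$ and large $n$, the sequence $(y_j)$ satisfies (c). We also require $3A\delta'\le\delta$.

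**Step 2: slack variables.** For $i\ge1$, set $s_{ij}=-\langle d_i,y_j\rangle/A$ if $j\ge i$, and $s_{ij}=0$ if $j<i$. Lemma A.2 gives $0\le s_{ij}\le A$ and $s_{ii}=0$. For fixed $i$, only finitely many $s_{ij}$ are nonzero, so $V_i=\sum_{j\ge1}|s_{ij}-s_{i,j-1}|$ is finite.

For any $E_i\subseteq E_i'$ there is a unique $\omega_i\in\mathcal L\mathbf 1_G$ such that $b_i=\mathbf 1_{E_i}-\omega_i$ is orthogonal to $\mathcal L$. Indeed, the Gram matrix of a basis of $\mathcal L$ on $G$ is invertible. For the same reason, $\|\omega_i\|_\infty$ is at most a fixed multiple of $\mu(E_i)$. Choose the $E_i$ with positive measures so small that
$$A\sum_i\|\omega_i\|_\infty\le\gamma,\qquad\sum_iV_i\|b_i\|\le\delta'.$$
Define
$$w_j=y_j+\sum_{1\le i\le j}s_{ij}b_i\quad(j\ge0),\qquad\phi_j=d_j+\frac{A}{\mu(E_j)}\mathbf 1_{E_j}\quad(j\ge1).$$

On $S$ we have $w_j=y_j$. On $E_i$ we have $w_j=s_{ij}\in[0,A]$ and $h^\star\le0$. On $G$ we have $|w_j|\le\gamma$, and elsewhere $w_j=0$. Hence $w_j\in\mathcal C$. Since $w_0=y_0$ and $\|w_j\|\ge\|y_j\|$, property (c) holds.

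Each $w_j$ has mean zero, and $\langle\phi_i,w_j\rangle=\langle d_i,y_j\rangle+As_{ij}$ for $i\ge1$. This proves (a) and gives $\langle\phi_j,w_{j-1}\rangle=\|d_j\|^2>0$. Next,
$$w_{j-1}-w_j-\phi_j=\sum_i(s_{i,j-1}-s_{ij})b_i-\frac A{\mu(E_j)}\mathbf 1_{E_j}.$$
On $E_j$, every $w\in[w_{j-1},w_j]$ vanishes, and every $v\in\mathcal C$ is at least $-2^{-j}\delta'$. Thus (b) holds with
$$\Delta_j=2A\sum_i|s_{i,j-1}-s_{ij}|\,\|b_i\|+A2^{-j}\delta',$$
and $\sum_j\Delta_j\le3A\delta'\le\delta$.

**Step 3: completing the span.** Let $\mathcal O$ be the vector space of bounded functions that are orthogonal to $w_j$ for all large $j$. It contains:

- every $g_k\mathbf 1_S$;
- every bounded function supported in one of the sets $E_i'$;
- every bounded function supported in $G$ and orthogonal to $\mathcal L\mathbf 1_G$;
- the space $\mathcal L$.

By the first two items, the closure of $\mathcal O$ contains all functions supported outside $G$. By the fourth it then contains $\mathcal L\mathbf 1_G$, and by the third it is all of $L^2(X)$.

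Take a sequence in $\mathcal O$ whose span is dense and contains $\mathcal L$, and process its members in turn. For a member $g$, choose a position $j$, beyond all positions chosen earlier, such that $g\perp w_l$ for every $l\ge j$. Unless $g\in\operatorname{span}\{\phi_0,\dots,\phi_j\}$, insert after $j$ a new index with $\phi=g$, $w=w_j$ and $\Delta=0$.

The inserted indices are not moving, so (a)–(c) persist, and (d) now holds. No inserted function lies in the span of its predecessors. By (a) and (b), the same is true at moving indices. The $\phi_j$ are therefore linearly independent. ∎

### A.4 Inconsistency

**Proof of Theorem 4.4.** Fix a small $\delta\in(0,B)$ and take the sequences of Lemma A.3.

**Step 1: the design.** Let $W_j=\operatorname{span}\{\phi_0,\dots,\phi_j\}$. For $j\ge1$, Gram–Schmidt orthogonalization gives bounded functions $e_j$ and numbers $\sigma_j>0$ with
$$e_j\in\sigma_j\phi_j+W_{j-1},\qquad e_j\perp W_{j-1},\qquad\|e_j\|_\infty=\tfrac12.$$
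Put $e_0=0$. Let $\pi_1,\pi_2,\ldots$ be positive numbers with sum at most $\frac12$, to be chosen in Step 3, and let $\pi_0=1-\sum_{j\ge1}\pi_j$. Partition $[0,1]$, up to a null set, into intervals $I_j^+$ and $I_j^-$ of length $\pi_j/2$, for $j\ge0$. Define
$$\Phi(x,z)=1\pm e_j(x)\qquad\text{for }z\in I_j^\pm.$$
This function takes values in $[\frac12,\frac32]$ and integrates to one in each variable. It therefore defines a design with $Z$ uniform, for which
$$\|\mathcal Pv\|^2=\langle1,v\rangle^2+\sum_{j\ge1}\pi_j\langle e_j,v\rangle^2.\tag{11}$$
By (d), $\mathcal P$ is injective. The functions $1,e_1,e_2,\ldots$ are eigenfunctions of $\mathcal P^*\mathcal P$, so (d) also gives the second assertion of the theorem.

Write $t_j^\pm=\langle1\pm e_j,h^\star\rangle$ and $\psi_j^\pm(t)=\partial_2\ell(F(t_j^\pm),t_j^\pm+t)$. Then $\psi_j^\pm(0)=0$, and
$$\nabla f(v)=\sum_{j\ge0}\pi_j\Gamma_j(v),\qquad\Gamma_j(v)=\frac12\sum_\pm\psi_j^\pm\big(\langle1\pm e_j,v\rangle\big)\,(1\pm e_j).$$
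The maps $\Gamma_j$ do not depend on the weights $\pi_i$. They satisfy $\|\Gamma_j(v)\|\le3AL$ on $\mathcal C$, and $\Gamma_j(v)=0$ whenever $v\perp W_j$.

**Step 2: comparison paths.** For any Lipschitz path $w(t)$ in $\mathcal C$, (2) and (3) give
$$\tfrac12\tfrac d{dt}\|u-w\|^2\le-\lambda\|\mathcal P[u-w]\|^2-\langle\dot w+\nabla f(w),u-w\rangle.\tag{12}$$
We define times $T_0\le T_1\le\cdots$ and bound $D_j=\frac12\|u(T_j)-w_j\|^2$.

For the initial phase, let the scalar $\varkappa(t)$ solve $\dot\varkappa=-\psi_0^+(\varkappa-\mathbb E[h^\star(X)])$ with $\varkappa(0)=h_0$. By Assumption 3.1, it converges monotonically to $\mathbb E[h^\star(X)]$. Choose $T_0\ge1$ such that $\varkappa(T_0)$ is within $\delta$ of this limit. This choice does not depend on the weights.

The path $w(t)=\varkappa(t)-h^\star$ stays in $\mathcal C$, starts at $u(0)$, and satisfies $\dot w=-\Gamma_0(w)$. Thus $\|\dot w+\nabla f(w)\|\le6AL\sum_{i\ge1}\pi_i$. By (c), $\|w(T_0)-w_0\|\le2\delta$. Integrating (12) yields
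$$D_0\le12A^2L\,T_0\sum_{i\ge1}\pi_i+4A\delta.\tag{13}$$

If $j\ge1$ is not moving, put $T_j=T_{j-1}$, so that $D_j=D_{j-1}$.

If $j$ is moving, let $w^\theta=w_j+\theta(w_{j-1}-w_j)$ for $\theta\in[0,1]$. By (a), $w^\theta\perp W_{j-1}$ and $\langle e_j,w^\theta\rangle=\theta m_j$, where $m_j=\sigma_j\langle\phi_j,w_{j-1}\rangle>0$. Hence $\Gamma_i(w^\theta)=0$ for $i<j$, and
$$\Gamma_j(w^\theta)=\beta_j(\theta)\phi_j+\rho_j(\theta),\qquad\beta_j(\theta)=\frac{\sigma_j}2\big(\psi_j^+(\theta m_j)-\psi_j^-(-\theta m_j)\big),$$
where $\rho_j(\theta)\in W_{j-1}$ is continuous in $\theta$.

The function $\beta_j$ is Lipschitz, vanishes at zero, and satisfies $\beta_j(\theta)\ge\lambda\sigma_jm_j\theta$ on $[0,1]$. So the solution of $\dot\theta_j=-\beta_j(\theta_j)$ with $\theta_j(0)=1$ decreases to zero. Choose $\tau_j\ge1$ with $\theta_j(\tau_j)\le2^{-j}\delta$. Again, this does not depend on the weights.

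Since $\rho_j(\theta)$ ranges over a bounded subset of $W_{j-1}$, (11) gives a constant $K_j$ such that
$$|\langle\rho_j(\theta),v\rangle|\le K_j\|\mathcal Pv\|\qquad\text{for all }\theta\in[0,1],\ v\in L^2(X).$$
Among the weights, $K_j$ depends only on $\pi_1,\dots,\pi_{j-1}$.

Set $T_j=T_{j-1}+\tau_j/\pi_j$. On $[T_{j-1},T_j]$, take $w(t)=w^\theta$ with $\theta=\theta_j(\pi_j(t-T_{j-1}))$. Then
$$-\dot w-\nabla f(w)=\pi_j\beta_j(\theta)\,(w_{j-1}-w_j-\phi_j)-\pi_j\rho_j(\theta)-\sum_{i>j}\pi_i\Gamma_i(w).$$
Insert this in (12). Bound the first term by (b), and absorb the second using $-\lambda x^2+\pi_jK_jx\le\pi_j^2K_j^2/(4\lambda)$. This gives
$$\tfrac12\tfrac d{dt}\|u-w\|^2\le\pi_j\beta_j(\theta)\Delta_j+\frac{\pi_j^2K_j^2}{4\lambda}+6A^2L\sum_{i>j}\pi_i.$$
The integral of $\pi_j\beta_j(\theta)$ over the interval is at most one. Also $w(T_{j-1})=w_{j-1}$ and $\|w(T_j)-w_j\|\le2A\,2^{-j}\delta$. Therefore
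$$D_j\le D_{j-1}+\Delta_j+\frac{\tau_j\pi_jK_j^2}{4\lambda}+6A^2L\,\frac{\tau_j}{\pi_j}\sum_{i>j}\pi_i+4A^22^{-j}\delta.\tag{14}$$

**Step 3: the weights.** Choose $\pi_1,\pi_2,\ldots$ in order, each positive and small enough that:

- $\pi_j\le2^{-j}\min\{\frac12,\delta/T_0\}$;
- $\tau_j\pi_jK_j^2\le2^{-j}\delta$ if $j$ is moving;
- $\pi_j\le2^{-j}\delta\,\pi_i/\tau_i$ for every moving $i<j$.

These are finitely many conditions at each step, and they involve only weights already chosen. The third ensures that $(\tau_j/\pi_j)\sum_{i>j}\pi_i\le2^{-j}\delta$ for every moving $j$. Summing (13) and (14) now gives
$$\|u(T_j)-w_j\|^2\le C\delta\qquad\text{for all }j.\tag{15}$$
There are infinitely many moving indices, so $T_j\to\infty$. By (c),
$$\sqrt\Lambda=\lim_j\|u(T_j)\|\ge\sqrt{B-\delta}-\sqrt{C\delta},$$
which exceeds $\sqrt{B'}$ for small $\delta$. ∎

**Proof of Corollary 4.5.** By Theorem 4.2, consistency is equivalent to $\Lambda=0$. If $A>\|h^\star\|_\infty$, this holds by Theorem 4.3. If $|h^\star|=A$ almost surely, it holds by Proposition 3.2(3). In the remaining case the level is tight and $B>0$, so Theorem 4.4 gives $\sup\Lambda\ge B$. If the loss is quadratic or $h_0=\mathbb E[h^\star(X)]$, Proposition 3.2(3) gives $\Lambda\le B$ at the tight level. ∎

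**Proof of Proposition 4.6.** Carry out the construction of Theorem 4.4 at the level $A_0=\|h^\star\|_\infty$, with $\delta$ small. By (d), $h^\star\in W_J$ for some $J\ge1$. Put $\nu=\min_{1\le j\le J}\pi_j\|e_j\|^2<1$, and choose $a\in(0,A_0]$ such that
$$a\sum_{1\le j\le J}\|w_{j-1}-w_j-\phi_j\|\le\delta.$$
Given $T$, multiply all $\pi_j$ with $j>J$ by a common factor in $(0,1]$ and adjust $\pi_0$ accordingly. Take the factor so small that
$$2Tf(w_J)=T\sum_{j>J}\pi_j\langle e_j,w_J\rangle^2\le\delta.$$
The design remains complete, and property 1 follows from (11).

Now let $A\in[A_0,A_0+a]$. The comparison paths still lie in the enlarged set $\mathcal C$, and each element of that set is within distance $a$ of the original one. So the inequality in (b) holds with $\Delta_j$ increased by $a\|w_{j-1}-w_j-\phi_j\|$. These increases sum to at most $\delta$ over $j\le J$.

The loss is quadratic and $A\le2A_0$, so the other terms in (13) and (14) grow by at most a constant factor. Decreasing the later weights can only improve these bounds for $j\le J$. Thus (15) holds at $j=J$, with $C$ depending only on $A_0$.

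Apply (4) with $v=w_J$, $s=T_J$ and $t=T_J+T$. It gives $\|u(T_J+T)-w_J\|^2\le(C+1)\delta$. Since $\|u(\cdot)\|$ is nonincreasing,
$$\|u(T)\|\ge\sqrt{B-\delta}-\sqrt{(C+1)\delta}.$$
This exceeds $\sqrt{B'}$ for $\delta$ small, independently of $T$. ∎
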